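# A Short Proof for the Component Retrieval Problem in Printed Circuit Board Assembly

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a placement machine holds the same component type in several feeder slots, the time needed to assemble a board depends on the slot chosen for each component. Crama, Flippo, van de Klundert, and Spieksma (1996) modeled this choice on a layered PERT/CPM network whose arc lengths satisfy a Monge-like inequality. For such networks, they expressed the minimum makespan as a shortest path length in an auxiliary graph. They deduced that an optimal choice can be found with $O(ve)$ arithmetic operations and comparisons, where $v$ and $e$ are the numbers of nodes and arcs.

We give a short, self-contained proof of both statements under the original hypotheses. Each partial solution receives a label consisting of two longest path lengths. When the partial solution is extended, either the first entry of its label stays unchanged or the two entries become equal. A single induction then shows that at most $v$ labels per node need to be kept, and identifies them.

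**Key Words:** PCB assembly, component retrieval, dynamic programming, dominance

## 1. Introduction

Production planning for printed circuit board (PCB) assembly is usually treated as a hierarchy of optimization problems (see Crama, van de Klundert, and Spieksma 2002 for a survey). One of them arises after the placement sequence and the feeder assignment have been fixed. If a component type is available from several slots, a slot must still be chosen each time that type is needed. Making these choices so as to minimize the makespan is the *component retrieval problem* (CRP).

Crama et al. (1996) formulated the CRP for machines of the Fuji CP family as a problem on layered networks whose arc lengths satisfy inequality (1) below. Their main result, Theorem 5 of that paper, reduces this network problem to a shortest path problem. Their Theorem 6 turns the reduction into an $O(ve)$ algorithm. The purpose of this paper is to prove these two theorems more simply. The statements and the running time are theirs; our contribution is the proof, which relies on no earlier result.

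Section 2 recalls the network model. Section 3 describes the auxiliary shortest path problem and relates our argument to previous work. The proof is in section 4. Its substance lies in Lemmas 1 and 2, which suffice for the $O(ve)$ algorithm, while Lemma 3 translates the outcome into the original formula. A numerical example and a short summary follow.

## 2. The component retrieval problem as a network model

The machine grips components from a movable rack and places them on a movable board. A carousel links the two streams of operations. In the model of Crama et al. (1996), node $p_i$ stands for the start of the $i$th place activity. The nodes of a set $G_i$ stand for the start of the $i$th grip activity, one for each eligible slot. Arc lengths are the times that must elapse between these events.

**Definition 1 (CRP graph):** A CRP graph $D$ has disjoint layers $L_0=\{p_0\}$, $L_i=\{p_i\}\cup G_i$ for $i=1,\dots,n$, and $L_{n+1}=\{p_{n+1}\}$, where $G_i$ is finite, nonempty, and does not contain $p_i$. The $p_i$ are the *place nodes*. An arc of real length $d(u,u')$ joins each $u\in L_i$ to each $u'\in L_{i+1}$, and

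$$d(g_i,p_{i+1})+d(p_i,g_{i+1})\le d(g_i,g_{i+1})+d(p_i,p_{i+1}) \tag{1}$$

whenever $g_i\in G_i$, $g_{i+1}\in G_{i+1}$, and $1\le i<n$.

**Definition 2 (Component retrieval problem):** A *selection* $S$ consists of one node from each of $G_1,\dots,G_n$. Its *makespan* is the length of a longest path from $p_0$ to $p_{n+1}$ in the subgraph induced by $S$ and the place nodes. The CRP asks for a selection of minimum makespan.

We also write $g_0$ for the source $p_0$, and set $G_0=\{g_0\}$ and $G=G_0\cup\dots\cup G_n$. A *grip path* is a path of $D$, possibly a single node, all of whose nodes lie in $G$. Selections thus correspond to grip paths from $g_0$ to $G_n$. The length of a path $(u_1,\dots,u_k)$ is written $d(u_1,\dots,u_k)$, and we put

$$\Lambda=d(p_0,p_1,\dots,p_{n+1}).$$

Throughout, $z^+=\max\{z,0\}$ and $\min\emptyset=\infty$. Pairs of numbers are compared coordinatewise. In running times, an addition, subtraction, or comparison counts as one step.

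## 3. The CRP and dynamic programming

Bard, Clayton, and Feo (1994) proposed a recursion for the CRP that stores one number per node. Crama et al. (1996) showed by example that it can miss the optimum, and replaced it with the following construction.

**Definition 3 (Slack):** Let $Q=(g_j,\dots,g_k)$ be a grip path with $g_i\in G_i$. If $j=k$, its *slack* is $s(Q)=0$. Otherwise, writing $q_j=g_j$ and $q_i=p_i$ for $i>j$,

$$s(Q)=\min_{j\le i<k}\{d(q_i,p_{i+1},\dots,p_{k+1})-d(q_i,g_{i+1},\dots,g_k,p_{k+1})\}. \tag{2}$$

The path $Q$ is *admissible* if all its proper initial segments have nonnegative slack. For $u,h\in G$, let $s^*(u,h)$ be the largest slack of an admissible path from $u$ to $h$, or $-\infty$ if there is none.

These are the $s^*$-labels of the original paper. There, the arcs leaving $g_j$ are first shortened by a common constant, which cancels in (2).

**Definition 4 (Auxiliary network):** The network $D_N$ has node set $G$ and an arc $(u,h)$ whenever $u$ lies in an earlier layer than $h$. The length of this arc is

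$$w(u,h)=\begin{cases}-s^*(u,h)&\text{if }-\infty<s^*(u,h)<0,\\ 0&\text{if }s^*(u,h)\ge0\text{ and }h\in G_n,\\ \infty&\text{otherwise.}\end{cases} \tag{3}$$

The main theorem of Crama et al. says that the minimum makespan exceeds $\Lambda$ by the distance from $g_0$ to $G_n$ in $D_N$. Their proof, the only one known to us, passes through six lemmas and three preliminary theorems. It first solves the problem of deciding whether makespan $\Lambda$ can be attained. It then identifies "reset nodes" through which longest paths must run, splits the makespan at these nodes, and applies an exchange argument to the pieces of an optimal selection.

We need none of these four steps. We store pairs of numbers, for which the principle of optimality is immediate, and discard dominated pairs. The auxiliary network turns out to describe the pairs that are kept.

Several ingredients have earlier sources. Dynamic programming with dominance between pairs is classical (Nemhauser and Ullmann 1969, Hansen 1980), as are node potentials (see Ahuja, Magnanti, and Orlin 1993). Comparing $g_i$ with $p_{i+1}$ rather than $p_i$ is suggested by the slack (2) of Crama et al., and our recursion (7) is a normalized form of their Theorem 4. There is also an analogy with refueling problems, in which routes are cut at points where the tank is empty or full (Khuller, Malekian, and Mestre 2011, Dorfman et al. 2024). In a label $(x,y)$ below, $x$ behaves like the fuel bought so far and $x-y$ like the fuel left.

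## 4. A short derivation of the polynomial algorithm

Fix a CRP graph $D$. We first determine how labels change along a grip path, and then which labels need to be kept.

### 4.1. Labels

Define potentials by $\pi(p_i)=d(p_0,\dots,p_i)$ for the place nodes, and $\pi(g)=\pi(p_{i+1})-d(g,p_{i+1})$ for $g\in G_i$, $i\ge1$. The *reduced length* of an arc is

$$c(u,u')=\pi(u)+d(u,u')-\pi(u').$$

Passing from $d$ to $c$ changes all paths with the same ends by the same amount. In particular, it shortens every path from $p_0$ to $p_{n+1}$ by $\Lambda$. Every arc entering a place node has reduced length $0$.

For $h\in G_i$ with $i\ge 1$, put $a(h)=c(p_{i-1},h)$. The potentials cancel in (1), which therefore reads

$$a(h)\le c(g,h)\qquad(g\in G_{i-1},\ h\in G_i). \tag{4}$$

For $i=1$, (4) holds with equality because $g_0=p_0$.

**Definition 5 (Label):** The *label* of a grip path $(g_0,\dots,g_i)$ is the pair $(x_i,y_i)$, where $x_i$ and $y_i$ are the largest reduced lengths of paths from $p_0$ to $p_{i+1}$ and to $g_i$, respectively, in the subgraph induced by the grip path and the place nodes. A *label of the node* $h\in G$ is the label of any grip path from $g_0$ to $h$.

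Thus $(x_0,y_0)=(0,0)$, and the makespan of a selection is $\Lambda+x_n$.

**Lemma 1:** Extending a grip path with label $(x,y)$ by an arc $(g,h)$, $h\in G$, produces the label

$$\Phi_{gh}(x,y)=(\max\{x,y'\},\,y'),\qquad\text{where } y'=\max\{x+a(h),\ y+c(g,h)\}. \tag{5}$$

*Proof.* Let $g=g_{i-1}$ and $h=g_i$. The node $p_{i+1}$ is entered from $p_i$ and from $g_i$ by arcs of reduced length $0$, so $x_i=\max\{x_{i-1},y_i\}$ for every $i\ge1$. It remains to check the second coordinate. For $i=1$, we have $y_1=a(h)=c(g,h)$, as required. For $i\ge2$, the node $h$ is entered from $p_{i-1}$ and from $g$, so

$$\begin{aligned}y_i&=\max\{x_{i-2}+a(h),\ y_{i-1}+c(g,h)\}\\&=\max\{x_{i-2}+a(h),\ y_{i-1}+a(h),\ y_{i-1}+c(g,h)\}\\&=\max\{x_{i-1}+a(h),\ y_{i-1}+c(g,h)\},\end{aligned}$$

where the second equality follows from (4). ■

By (5), the map $\Phi_{gh}$ preserves the coordinatewise order. Moreover, if we put $\varphi_{gh}(z)=\max\{a(h),\,z+c(g,h)\}$, then

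$$\Phi_{gh}(t,\,t+z)=\bigl(t+\varphi_{gh}(z)^+,\ t+\varphi_{gh}(z)\bigr). \tag{6}$$

### 4.2. Complete sets of labels

**Definition 6 (Complete set):** A set $F$ of labels of $h$ is *complete* if, for every label $\ell$ of $h$, some $f\in F$ satisfies $f\le\ell$.

Formula (5) explains why small complete sets exist. In each step, a label either keeps its first coordinate or lands on the diagonal $x=y$. Diagonal labels are mutually comparable, so each node needs only one of them and contributes at most one new first coordinate. Labels with the same first coordinate are also mutually comparable, so each node needs only one label per first coordinate.

We now write down the labels that remain. Below, $\delta(u)$ is the first coordinate contributed by $u$, and $r(u,h)$ is the amount by which the second coordinate has changed on arrival at $h$. For $u\in G_j$ and $h\in G_i$ with $j<i$, define recursively

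$$r(u,h)=\min\{\varphi_{gh}(r(u,g)) : g\in G_{i-1},\ r(u,g)\le0\}, \tag{7}$$

with $r(u,u)=0$ and $r(u,h)=\infty$ for all remaining pairs in $G$. Put $\delta(g_0)=0$ and, for $h\ne g_0$,

$$\delta(h)=\min\{\delta(u)+r(u,h) : u\in G,\ 0<r(u,h)<\infty\}. \tag{8}$$

Finally, let

$$F(h)=\{(\delta(u),\ \delta(u)+r(u,h)) : u\in G,\ \delta(u)<\infty,\ r(u,h)\le0\}. \tag{9}$$

We call $u$ the *index* of the corresponding member of $F(h)$.

**Lemma 2:** For every $h\in G$, the set $F(h)$ is a complete set of labels of $h$.

*Proof.* We use induction on the layer, starting from $F(g_0)=\{(0,0)\}$. Let $h\in G_i$, $i\ge1$. By Lemma 1, the induction hypothesis, and monotonicity, the images $\Phi_{gh}(f)$ with $g\in G_{i-1}$ and $f\in F(g)$ form a complete set of labels of $h$. If a complete set is divided into totally ordered groups, then the least elements of the groups again form a complete set. We use this fact twice.

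First, group the images by the index $u$ of $f$. By (6), the images in one group are the pairs $(\delta(u)+z^+,\delta(u)+z)$, where $z$ runs through the numbers minimized in (7). They are totally ordered, and the least has $z=r(u,h)$. This leaves one pair for each $u\ne h$ with $\delta(u)$ and $r(u,h)$ finite.

The remaining pairs with $r(u,h)\le0$ are the members of $F(h)$ with index $u\neq h$, and we keep them all. Those with $r(u,h)>0$ have both coordinates equal to $\delta(u)+r(u,h)$, so they are totally ordered. If there are any, then by (8) the least is $(\delta(h),\delta(h))$, the member of $F(h)$ with index $h$. If there are none, then $\delta(h)=\infty$ and no member has index $h$. In both cases we are left with $F(h)$. ■

Since a selection has makespan $\Lambda+x_n$, Lemma 2 gives the optimal value at once.

**Corollary 1:** The minimum makespan in $D$ equals

$$\Lambda+\min\{\delta(u) : u\in G,\ h\in G_n,\ r(u,h)\le0\}. \tag{10}$$

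### 4.3. The main theorem and the algorithm

To recognize (10) as the formula of Crama et al., we only have to match the notation.

**Lemma 3:** For all $u,h\in G$, we have $r(u,h)=-s^*(u,h)$.

*Proof.* The two paths in each term of (2) have the same ends, so we may replace $d$ by $c$. Arcs entering place nodes then contribute nothing, and for $j<k$ we obtain

$$-s(Q)=\max_{j\le i<k}c(q_i,g_{i+1},\dots,g_k).$$

Let $Qh$ be the extension of a grip path $Q$ by an arc $(g,h)$, $h\in G$. Then

$$-s(Qh)=\varphi_{gh}(-s(Q)). \tag{11}$$

Indeed, if $Q$ is a single node, both sides equal $c(g,h)$ by (4). Otherwise, the extension adds $c(g,h)$ to each term of the maximum and creates the new term $a(h)$.

Now $Qh$ is admissible exactly when $Q$ is admissible and $s(Q)\ge0$. Such a path $Q$ from $u$ to $g$ exists exactly when $s^*(u,g)\ge0$. In that case, since $\varphi_{gh}$ is nondecreasing, the least value of (11) is $\varphi_{gh}(-s^*(u,g))$. Hence $-s^*$ satisfies recursion (7), and it has the same boundary values as $r$. ■

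**Theorem 1 (Crama et al. 1996, Theorem 5):** Let $D$ be a CRP graph, and let $P$ be a shortest path in $D_N$ from $g_0$ to $G_n$, of length $w(P)$. Then the minimum makespan is $\Lambda+w(P)$. An optimal selection is obtained by replacing each arc $(u,h)$ of $P$ with any admissible path from $u$ to $h$ of slack $s^*(u,h)$.

*Proof.* By Lemma 3, the arcs in the first case of (3) are the pairs with $0<r(u,h)<\infty$, and their lengths are $r(u,h)$. So (8) says that $\delta(u)$ is the distance from $g_0$ to $u$ along such arcs. The paths of finite length from $g_0$ to $h\in G_n$ are precisely those that follow such arcs to a node $u$ with $r(u,h)\le0$ and then, unless $u=h$, take the arc $(u,h)$ of length $0$. Thus $w(P)$ is the minimum in (10), which proves the first claim.

For the second, (6) and (11) show by induction that appending an admissible path of slack $-z$ turns a label $(t,t)$ into $(t+z^+,t+z)$. Starting from $(0,0)$, each positive arc of $P$ therefore adds its length to both coordinates, and a final arc of length $0$ leaves the first coordinate unchanged. The resulting selection has $x_n=w(P)$. ■

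The following procedure performs the two phases of the original algorithm in one sweep. Its analysis needs neither Lemma 3 nor the network $D_N$.

**Procedure LABEL-CRP**

1. Compute the reduced lengths.
2. For $i=1,\dots,n$ and each $h\in G_i$:
   - compute $r(u,h)$ by (7) for all $u\in G$ in earlier layers, and store a minimizing $g$, if any, as $\mathrm{pred}(u,h)$;
   - compute $\delta(h)$ by (8), and store a minimizing $u$, if any, as $\mathrm{orig}(h)$.
3. Choose $(u,h)$ attaining the minimum in (10), and let $S=\emptyset$.
4. While $h\ne g_0$:
   - add $h$ to $S$;
   - if $u=h$, replace $u$ by $\mathrm{orig}(h)$;
   - replace $h$ by $\mathrm{pred}(u,h)$.
5. Return $S$.

**Theorem 2 (cf. Crama et al. 1996, Theorem 6):** For a CRP graph with $v$ nodes and $e$ arcs, LABEL-CRP finds an optimal selection in $O(ve)$ time. If $|G_i|\le m$ for all $i$, this is $O(m^3n^2)$.

*Proof.* View $(u,h)$ in step 4 as the member of $F(h)$ with index $u$. By the proof of Lemma 2, each pass through the loop replaces this member with a member in the preceding layer of which it is the image. By Lemma 1, the label of $S$ is therefore the member chosen in step 3, and $S$ is optimal by Corollary 1.

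For each fixed $u$, recursion (7) examines every arc at most once, so all values of $r$ are found in $O(ve)$ time. The other operations take $O(e+v^2)$ time, and $v\le e+1$. Finally, $v=O(mn)$ and $e=O(m^2n)$. ■

### 4.4. Example

Let $n=3$, $G_1=\{\alpha,\beta,\gamma\}$, $G_2=\{g_2\}$, and $G_3=\{g_3\}$. All arcs entering place nodes have length $0$, so $c=d$ and $\Lambda=0$. The arcs from $g_0$ to $\alpha,\beta,\gamma$ have lengths $0,1,4$, and the arcs from these nodes to $g_2$ have lengths $2,2,-3$. Let $a(g_2)=a(g_3)=-3$ and $d(g_2,g_3)=\xi$, where $\xi$ is $0$ or $5$. Inequality (1) holds in both cases.

The routes through $\alpha,\beta,\gamma$ give $g_2$ the labels $(2,2)$, $(3,3)$, and $(4,1)$. The first two lie on the diagonal, so $(3,3)$ is discarded. Table 1 lists the labels that are kept.

*Table 1.* The sets $F(h)$ in the example.

| Node $h$ | Members of $F(h)$ | Their indices |
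|---|---|---|
| $\alpha$ | $(0,0)$ | $g_0$ |
| $\beta$ | $(1,1)$ | $\beta$ |
| $\gamma$ | $(4,4)$ | $\gamma$ |
| $g_2$ | $(2,2),\ (4,1)$ | $g_2,\ \gamma$ |
| $g_3$, if $\xi=0$ | $(2,2),\ (4,1)$ | $g_2,\ \gamma$ |
| $g_3$, if $\xi=5$ | $(6,6)$ | $g_3$ |

For $\xi=0$, the optimal selection uses $\alpha$ and has makespan $2$. For $\xi=5$, it uses $\gamma$ and has makespan $6$. Neither member of $F(g_2)$ can be dropped before the last grip arc is known. The same phenomenon drives the counterexample of Crama et al., on which this example is patterned.

## 5. Conclusions

For networks satisfying (1), we have derived the shortest path formula and the $O(ve)$ algorithm of Crama et al. (1996) from one induction on sets of labels. The derivation also isolates the role of (1). This inequality allows the time of the next place event to serve as the first coordinate of a label, and that coordinate can change only when the label lands on the diagonal. As a consequence, no node has more than $v$ nondominated labels, and ordinary dynamic programming with dominance solves the problem in polynomial time.
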